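# Fewer Candidates Find the Optimum: A Population Gap for Evolutionary Search under Trajectory-based Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that is tuned online pays for each candidate policy with an episode of real operation. Convergence theory for evolutionary search nevertheless tends to ask for a sufficiently large population. We ask how fast the population *may* grow in the guided search of Khattar and Jin (2023), and find that global convergence is not monotone in the population size. Consider a smooth objective on a torus with a suboptimal local maximum, and mutation width proportional to $k^{-b}$ in generation $k$, with $b<1/2$. A population of about $\lambda\log k$ candidates converges to the global maximizers if $\lambda$ is below an explicit constant, and is trapped with positive probability if $\lambda$ is above it. Trapping persists for populations as large as $\exp(k^{b-\epsilon})$, and convergence returns at $\exp(k^{b+\epsilon})$. For small populations we also determine how fast arbitrary guidance must fade, and which objective is optimized when gradient guidance fades at exactly the critical rate.

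## 1 Introduction

Optimization models are widely used to operate energy systems, and their parameters can be adapted from observed rewards. The winning agent of the 2021 CityLearn Challenge does this by evolutionary search (ES) (Khattar and Jin 2023). In generation $k$, it evaluates $N_k$ candidates and resamples them with softmax weights. It then shifts each by $\alpha_k$ times a guidance signal computed from the trajectory, and adds a mutation of width $\iota_k$.

The analysis of that method treats a finite population as a source of error. It asserts global convergence for *some* sequence $N_k\to\infty$ when $\iota_k$ and $\alpha_k$ are summable, but gives no rate for $N_k$. This suggests that once a population schedule works, every larger one works too.

In this paper, we show that this is not so. Resampling error lets the population leave a local maximum, and a growing population removes that error. Slow growth therefore acts as an annealing schedule, although the algorithm has no temperature parameter. Faster growth freezes the search, until the population is so large that single mutations reach the optimum. Table 1 summarizes the outcome.

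| Population size $N_k\to\infty$ | Outcome |
|---|---|
| $\lim N_k/\log k<\lambda^*$ | global convergence |
| from $(\lambda^*+\epsilon)\log k$ to $\exp(k^{b-\epsilon})$ | trapped with positive probability |
| $k^{-b}\log N_k\to\infty$ | global convergence |

*Table 1: The population gap for $\iota_k\propto k^{-b}$, $b<1/2$. Here $\lambda^*=(1-2b)m/(2D)$, where $D$ is the depth of the deepest suboptimal maximum and $m\ge1$ measures the reward noise.*

The contributions are:

- Global convergence of the finite-population search using $o(k\log k)$ episodes in its first $k$ generations, without restarts, elitism or increasing selection pressure
- The exact constant $\lambda^*$ at which convergence is lost, and the exponent at which it returns
- The critical guidance rate $\alpha_k\asymp N_k\iota_k^2$ for small populations, allowing the guidance and reward of an episode to be dependent

### 1.1 Related work

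The search is a guided version of the method of generations (Zhigljavsky 1991). Recent analyses of related algorithms use kinetic or mean-field limits (Borghi and Pareschi 2023; Neto et al. 2026). Malo et al. (2026) give finite-population guarantees conditional on drift and approximation estimates. On finite spaces, with rare mutations and increasing selection pressure, Cerf (1998) proves convergence *above* a critical population size. Our first threshold goes in the opposite direction.

The depth $D$ and the logarithmic schedule come from simulated annealing (Hajek 1988; Holley, Kusuoka, and Stroock 1989). The idea that population size acts as an inverse temperature belongs to population genetics. Lande (1985) computed peak-shift times in a diffusion approximation, and Sella and Hirsh (2005) derived a Gibbs law for rare mutations. Ochs and Desai (2015) found that intermediate populations can be the worst at crossing a valley. Champagnat and Hass (2023) rigorously derive a deterministic limit under small, frequent mutations. Our results concern the particle system itself over an infinite horizon, and to our knowledge the thresholds are new.

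The proofs use perturbed test functions (see Feng and Kurtz 2006) and the reduction to transitions between critical points due to Freidlin and Wentzell (2012). We prove the estimates that we need directly.

## 2 Preliminaries

### 2.1 Problem setup

A parameter $\zeta\in\mathcal Z$ defines a policy with expected episodic reward $f(\zeta)$. To avoid boundary effects, we take $\mathcal Z=\mathbb R^d/\mathbb Z^d$. Let $\zeta_1^k,\dots,\zeta_{N_k}^k$ be the candidates in generation $k$, and let $\tilde P_k$ be the law of $\zeta_1^k$.

For a continuous function $F$ on $\mathcal Z$, write $F^*=\max F$ and $\Upsilon_F=\arg\max F$. The search **converges globally for $F$** if $\tilde P_k(U)\to1$ for every neighborhood $U$ of $\Upsilon_F$. It is **trapped for $F$** if
$$\mathbb P\Big(\limsup_{k\to\infty}\ \max_j F(\zeta_j^k)<F^*\Big)>0 .$$

### 2.2 Depth of a landscape

Let $F\in C^3(\mathcal Z)$ have a finite set $S$ of critical points. Let $H(x,y)$ be the supremum of $\min_\gamma F$ over continuous paths $\gamma$ from $x$ to $y$. For nonempty $G\subseteq S$, define
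$$D(G)=\max_{x\in S}\Big(F(x)-\max_{y\in G}H(x,y)\Big),\qquad D_F=D(\Upsilon_F).$$

Suppose that $x_0$ attains $D_F>0$, and let $0<\Lambda<D_F$. The component $U$ of $\{F>F(x_0)-\Lambda\}$ containing $x_0$ satisfies
$$\max_U F=F(x_0)<F^*. \tag{1}$$
Indeed, all points of $U$ have the same value of $\max_{y\in\Upsilon_F}H(\cdot,y)$, so a higher maximum in $U$ would have greater depth. Isolated local maxima are strict, so $D_F>0$ exactly when $F$ has a suboptimal local maximum.

## 3 Evolutionary search under guidance

**Algorithm 1** (Khattar and Jin 2023). Start from any population. For $k=1,2,\dots$:

1. Run one episode for each $\zeta_j^k$. Observe its reward $R_j^k$ and its guidance signal $\varrho_j^k\in\mathbb R^d$.
2. Set $\nu_j^k=\exp(R_j^k)/\sum_i\exp(R_i^k)$.
3. Draw $N_{k+1}$ candidates independently. For each, sample $I\sim\nu^k$ and an independent mutation $\eta$, and output
$$\zeta_I^k+\alpha_k\varrho_I^k+\iota_k\eta\pmod{\mathbb Z^d}.$$

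## 4 Theoretical analysis

**Assumption 1.**

- (a) $f\in C^3(\mathcal Z)$ has finitely many critical points.
- (b) $R_j^k=f(\zeta_j^k)+\xi_j^k$. Given the past, the pairs $(\xi_j^k,\varrho_j^k)$ are independent, with laws $M_k(\zeta_j^k,\cdot)$, and $\|\varrho_j^k\|\le1$. The noise $\xi$ is bounded, has one fixed law, and satisfies $\mathbb Ee^\xi=1$.
- (c) $\eta$ is symmetric with identity covariance. Its density lies between $ce^{-C\|\eta\|}$ and $Ce^{-c\|\eta\|}$ for some $c,C>0$.
- (d) $\iota_k=\iota_1k^{-b}$, where $b>0$ and $b\ne1/2$.
- (e) $N_k$ is nondecreasing and unbounded, and $\lambda=\lim N_k/\log k\in[0,\infty]$ exists. If $\lambda=0$, then $N_{2k}/N_k\to1$.

Condition (a) holds for every $C^3$ Morse function. In (b), $\mathbb Ee^\xi=1$ is only a normalization, and the guidance may be misleading or depend on the reward noise. Condition (c) covers the Laplace-type kernel of the CityLearn agent, after rescaling $\iota_1$. Its lower bound is used only in Theorem 1(c). Elsewhere a positive density suffices, so Gaussian mutations are allowed.

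Define
$$m=\mathbb Ee^{2\xi},\qquad \beta_k=\frac{2N_k}{m},\qquad \hat\varrho_k(z)=\int e^\xi\varrho\;M_k(z,d\xi,d\varrho).$$
Call generation $k$ *clustered* if its diameter is at most $\Delta_k=\iota_k\log^{10}k$. For large $k$, a clustered generation lifts to $\mathbb R^d$, where it has an empirical mean $Z_k$ and covariance $\Sigma_k$. We first describe one update, computing $Z_{k+1}$ and $\Sigma_{k+1}$ in the same lift.

**Lemma 1.** *Let Assumption 1 hold with $\lambda<\infty$ and $\alpha_k=O(N_k\iota_k^2)$. Conditionally on a clustered generation $k$, and uniformly over such generations,*
$$\begin{aligned}
\mathbb E[Z_{k+1}-Z_k]&=(1+o(1))\,\Sigma_k\nabla f(Z_k)+\frac{\alpha_k}{N_k}\sum_j\hat\varrho_k(\zeta_j^k)+o(\beta_k\iota_k^2),\\
\mathbb E[(Z_{k+1}-Z_k)(Z_{k+1}-Z_k)^\top]&=(2+o(1))\,\Sigma_k/\beta_k+o(\iota_k^2),\\
\mathbb E[\Sigma_{k+1}-\Sigma_k]&=\iota_k^2I-(2+o(1))\,\Sigma_k/\beta_k+o(\iota_k^2).
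\end{aligned}$$

Our main result is the following.

**Theorem 1 (population gap).** *Let Assumption 1 hold, with $D_f>0$ and $\alpha_k=o(\min\{N_k\iota_k^2,\iota_k^{4/3}\})$. Set*
$$\lambda^*=\frac{(1-2b)\,m}{2D_f}.$$
*For every guidance signal:*

- *(a) If $\lambda<\lambda^*$, the search converges globally for $f$.*
- *(b) If $\lambda^*<\lambda\le\infty$ and $\sum_kk^{-1-b}\log N_k<\infty$, the search is trapped for $f$.*
- *(c) If $k^{-b}\log N_k\to\infty$, the search converges globally for $f$.*

Lemma 1 suggests where the constant comes from. The covariance fluctuates around $\beta_k\iota_k^2I/2$, so the mean resembles a Langevin diffusion with invariant density proportional to $e^{\beta_kf}$. Its rate of escape from the deepest trap is roughly $\iota_k^2e^{-\beta_kD_f}$, which becomes summable as $\lambda$ passes $\lambda^*$.

The proof has two further tasks. The errors in Lemma 1 are far larger than the escape rate, so they must be controlled multiplicatively. Large populations need not be clustered, so they require a separate argument.

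The next result identifies the rate at which guidance starts to matter.

**Theorem 2 (critical guidance).** *Let Assumption 1 hold with $\lambda<\infty$, and suppose that*
$$\frac{m\,\alpha_k}{N_k\iota_k^2}\to\vartheta\in[0,\infty).$$
*If $\vartheta=0$, set $F=f$. If $\vartheta>0$, assume that $\hat\varrho_k=\nabla g$ for all $k$, where $g\in C^3(\mathcal Z)$, and that $F=f+\vartheta g$ has finitely many critical points.*

- *(a) If $2\lambda D_F<(1-2b)m$, the search converges globally for $F$.*
- *(b) If $2\lambda D_F>(1-2b)m$, the search is trapped for $F$.*

**Corollary 1.** *Let Assumption 1(b)–(e) hold with $b<1/2$ and $\sum_kk^{-1-b}\log N_k<\infty$.*

- *(a) Suppose that $\alpha_k$ satisfies the condition of Theorem 1. The search converges globally for every $f$ satisfying Assumption 1(a) if and only if $N_k=o(\log k)$.*
- *(b) Suppose that $N_k=o(\log k)$ and that $\alpha_k/(N_k\iota_k^2)$ has a positive finite limit. For every such $f$, some guidance signal makes the search concentrate on a finite set disjoint from $\Upsilon_f$.*

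## 5 Consequences for tuning the search

*Guidance need not be summable.* Take $\iota_k=k^{-1/4}$, $\alpha_k=k^{-1/2}$ and $N_k=2+\lfloor\sqrt{\log k}\rfloor$. The search converges globally for every admissible objective and guidance signal, although $\sum\alpha_k=\infty$.

*Reward noise can help.* Let $f(\zeta)=\cos4\pi\zeta+\cos2\pi\zeta$, so that $D_f=9/8$. Take $b=1/4$, no guidance, and $N_k=2+\lfloor0.3\log k\rfloor$. With exact evaluations, $\lambda^*=2/9$ and the search is trapped. If $e^\xi$ is uniform on $\{0.1,1.9\}$, then $\lambda^*>0.4$ and it converges.

*Zero-mean guidance can bias the search.* Guidance and reward come from the same episode, so selection sees $\mathbb E[e^\xi\varrho]$ rather than $\mathbb E\varrho$. The signal $\varrho=c(e^\xi-1)\nabla g(\zeta)$ has mean zero, but $\hat\varrho=c(m-1)\nabla g$.

*Summable mutation widths are expensive.* If $b>1/2$, then $\lambda^*<0$ and the first row of Table 1 disappears. At the CityLearn value $b=2$, populations up to $\exp(k^{2-\epsilon})$ are trapped.

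For $b>1/2$ and $\lambda<\infty$, our proof also gives $\liminf\tilde P_k(U)>0$ for every nonempty open $U$. Thus Assumption 2(h) of Khattar and Jin (2023) holds while convergence fails, and their Theorem 1 does not carry over to this setting. Its proof replaces the softmax normalizer by its mean, but the candidates are only exchangeable and the normalizer can stay random.

## 6 Conclusion and future directions

Guided ES converges globally with very small or very large populations, and can be trapped throughout the range between them. Our results are asymptotic and do not describe the deployed CityLearn agent, which keeps $N_k=3$ and $\alpha_k=1$ on a box. The critical cases $\lambda=\lambda^*$ and $b=1/2$, and the exact location of the upper threshold, remain open. So do extensions to boundaries and nonsmooth objectives.

## Appendix A. Proof of results in the main paper

Constants $c,C>0$ may change from line to line and do not depend on the generation or the population. Generation indices are assumed large. In one-generation computations, we condition on the current population, drop the index, and mark the next generation by a prime.

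Put $y_j=f(\zeta_j)$ and $\nu_j^0=e^{\xi_j}/\sum_ie^{\xi_i}$. All the weights $\nu_j,\nu_j^0$ lie in $[c/N,C/N]$. For a family $v=(v_j)$, let $\bar v$, $\nu(v)$ and $\nu^0(v)$ be its uniform and weighted averages. For fixed vectors $v_j$, exchangeability gives
$$\mathbb E\nu^0(v)=\bar v,\qquad \mathbb E[\nu^0(v)\nu^0(v)^\top]=s_N\,\overline{vv^\top}\quad\text{if }\bar v=0, \tag{2}$$
where $s_N=N\,\mathbb E[(\nu_1^0)^2-\nu_1^0\nu_2^0]$. The law of large numbers and bounded convergence give $Ns_N\to m-1$.

A *point start* at $z$ in generation $k$ is the event that all candidates lie within $\iota_k$ of $z$. It has positive probability by Assumption 1(c).

### A.1 Formalism of rounds

This subsection, A.3 and A.6 use the hypotheses of Theorem 2. In particular, $N_l=O(\log l)$.

**Truncation.** From some large generation on, replace each mutation in generation $l$ by $\eta\mathbf 1\{\|\eta\|\le\log^2l\}$. The probability that this changes the run tends to zero with the starting generation, because $\sum_lN_{l+1}e^{-c\log^2l}<\infty$. We may therefore work with the truncated process. Its mutations have mean zero and covariance $I+o(1)$, and each candidate lies within $2\iota_l\log^2l$ of its parent.

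**Lemma 2.** *Whatever the population in generation $l-\lceil\log^4l\rceil\lceil\log^3l\rceil$, generation $l$ is clustered with probability at least $1-e^{-c\log^2l}$.*

Hence all generations from $k$ on are clustered with probability tending to one. The same holds given a point start in generation $k$, since the displacement bound covers the first generations directly.

**Rounds.** Fix a window of generations $[k,4k]$ and put $\beta=\beta_k$. On this window, $\beta_l/\beta\to1$ uniformly. Define a clock by
$$t_k=0,\qquad t_{l+1}-t_l=h_l:=\beta\iota_l^2/2 .$$
We stop the process at the first generation that is not clustered, or at generation $4k$, and then say that it is in state $\dagger$. Until then, $\|Z_{l+1}-Z_l\|\le2\Delta_l$.

Let $T\ge1$, and let $B_x$, $x\in S$, be disjoint balls of radius $r$ around the critical points of $F$. A *round* starting in generation $a$ ends at the first $l$ with $t_l-t_a\ge T$ and $Z_l\in\bigcup_xB_x$. Its final *state* is the corresponding $x$. If the process is stopped by then, the round instead ends at the stopping time, in state $\dagger$. Each round starts where the previous one ended. Durations are measured by the clock.

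For $G\subseteq S$, an *excursion* consists of a round starting in a state of $G$ and all later rounds up to the next arrival in $G\cup\{\dagger\}$.

**Lemma 3.** *For every $\epsilon>0$ there are $T$, $r$ and $\theta>0$ such that $F$ varies by less than $\epsilon$ on each $B_x$ and the following hold for large $k$. The bounds are uniform over the starting generation, the clustered starting population, and nonempty $G\subseteq S$.*

1. *A round, from any starting point, lasts longer than $s$ with probability at most $e^{\beta(C-\theta s)}$.*
2. *From any state, the expected number of rounds needed to reach $G\cup\{\dagger\}$ is at most $e^{\beta(D(G)+\epsilon)}$.*
3. *In an excursion from $x\in G$, the expected number of rounds in which $Z$ visits $\{F\le\ell\}$ is at most $e^{\beta(\ell-F(x)+\epsilon)}$.*

Lemmas 2 and 3 are proved in A.6.

### A.2 Proof of Lemma 1

Let $v_j=\zeta_j-Z$, so that $\|v_j\|\le\Delta$. Note that $\alpha\le\Delta^2$ and $\Delta^3=o(\iota^2)$. Taylor expansion gives
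$$\nu_j=\nu_j^0\big(1+\nabla f(Z)\cdot(v_j-\nu^0(v))+O(\Delta^2)\big).$$
By (2), $\mathbb E\nu(v)=(1-s_N)\Sigma\nabla f(Z)+O(\Delta^3)$. Since $N^{-1}\sum_je^{\xi_j}$ is bounded below and has mean $1$ and variance $O(1/N)$,
$$\mathbb E\nu(\varrho)=\frac1N\sum_j\hat\varrho(\zeta_j)+O(N^{-1/2}+\Delta).$$

Given the evaluations, the vectors $Y_i=\zeta_i'-Z$ are i.i.d. with mean $\nu(v)+\alpha\nu(\varrho)$, and $Z'-Z=\bar Y$. This proves the first formula.

That conditional mean equals $\nu^0(v)+O(\Delta^2)$, and $\mathbb EY_1Y_1^\top=\Sigma+\iota^2I+o(\iota^2)$. Therefore
$$\mathbb E\bar Y\bar Y^\top=\Big(1-\frac1{N'}\Big)s_N\Sigma+\frac{\Sigma}{N'}+o(\iota^2)=\frac{m+o(1)}N\,\Sigma+o(\iota^2).$$
This is the second formula. The third follows from $\mathbb E\Sigma'=\mathbb EY_1Y_1^\top-\mathbb E\bar Y\bar Y^\top$. The proof applies equally to truncated mutations. ∎

### A.3 Proof of Theorem 2

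**Part (a).** The hypothesis forces $b<1/2$. Let $F_2$ be the largest critical value below $F^*$, and fix $\ell\in(F_2,F^*)$. Since generation $n$ is clustered with probability tending to one, it suffices to show that $F(Z_n)>\ell$ with probability tending to one.

Use the window with $k=\lfloor n/2\rfloor$, so that $t_n\asymp\beta k^{1-2b}$. Choose $\epsilon<\min\{\ell-F_2,(F^*-\ell)/2\}$ so small that
$$L:=e^{\beta(D_F+2\epsilon)}\le t_n$$
for large $n$. Apply Lemma 3 with $G=\Upsilon_F$. Start the rounds at the last generation $a$ with $t_n-t_a\ge L$. At most $L+2$ rounds start by generation $n$.

The following three events have probability tending to one.

- The process is not stopped by generation $n$, by Lemma 2.
- All these rounds last at most $T'$, for a large constant $T'$, by Lemma 3(1).
- Some round ends in $G$ by generation $n$, by Lemma 3(2), Markov's inequality and the previous two events.

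Suppose that they all occur and that $F(Z_n)\le\ell$. Let $a'\le n$ be the last arrival in $G$, and let $j=\lfloor t_n-t_{a'}\rfloor$. The excursion from $a'$ contains at least $j/T'$ rounds. All but the first start in $\{F\le\ell\}$, and the round containing $n$ also visits that set. Thus at least $\max\{1,j/T'-1\}$ of its rounds visit $\{F\le\ell\}$.

Because $T\ge1$, each value of $j$ corresponds to at most one start of a round. By Lemma 3(3) and Markov's inequality, the probability of this situation is at most
$$\sum_{0\le j\le L+1}\frac{e^{\beta(\ell-F^*+\epsilon)}}{\max\{1,j/T'-1\}}=O(\beta e^{-\epsilon\beta})\to0 .$$

**Part (b), $b>1/2$.** Make a point start at any $z$ in generation $k_0$. While the population is clustered, the increments of $Z$ have conditional mean and second moment $O(\Delta_l^2)$, by Lemma 1. These bounds are summable. By Doob's inequality and Lemma 2, all candidates stay forever in any given neighborhood of $z$, with conditional probability tending to one as $k_0\to\infty$. Choose $z\notin\Upsilon_F$.

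**Part (b), $b<1/2$.** Put $\Lambda_0=(1-2b)m/(2\lambda)\in(0,D_F)$. Both $t_{4k}$ and $t_{4k}-t_{2k}$ equal $e^{\beta(\Lambda_0+o(1))}$.

Let $\sigma$ be the smallest gap between distinct critical values. Choose $\Lambda_0<\Lambda<\min\{D_F,\Lambda_0+\sigma\}$, and take $x_0,U$ as in (1). Set
$$G_0=\{x\in S\cap U:F(x)=F(x_0)\},\qquad G=G_0\cup(S\setminus U).$$
Every $x\in S\setminus G$ has $F(x)\le F(x_0)-\sigma$ and $H(x,x_0)>F(x_0)-\Lambda$. Hence $D(G)<\Lambda_0$. Apply Lemma 3 with $\epsilon$ such that $\Lambda_0+4\epsilon<\Lambda$ and $D(G)+3\epsilon<\Lambda_0$.

Start in a state of $G_0$ in some generation in $[k,2k)$. At most $e^{\beta(\Lambda_0+o(1))}$ rounds start in the window. By Lemma 3, the following hold outside an event of probability $O(e^{-\epsilon\beta})$.

- No excursion from a state of $G_0$ visits $\{F\le F(x_0)-\Lambda+\epsilon\}$.
- Every round lasts at most a constant $T'$.
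- From the first start of a round at or after generation $2k$, the set $G\cup\{\dagger\}$ is reached within $e^{\beta(D(G)+2\epsilon)}$ rounds.

The steps of $Z$ are $o(1)$, and a ball $B_x$ that meets $U\cap\{F>F(x_0)-\Lambda+\epsilon\}$ lies in $U$. By induction over excursions, the first property therefore keeps $Z$ in $U$ and places every arrival in $G$ in $G_0$. Unless clustering fails, the other two properties give an arrival in $G_0$ in some generation in $[2k,4k)$.

Make a point start at $x_0$ in generation $k_0$, and repeat this argument for $k=2^ik_0$, $i\ge0$. Since $\lambda>0$, the failure probabilities have a sum that tends to zero with $k_0$. By Lemma 2, with positive probability the population is always clustered and $Z$ stays in $U$. By (1), the search is trapped. ∎

### A.4 Proof of Theorem 1

Part (a), and part (b) with $\lambda<\infty$, are Theorem 2 with $\vartheta=0$. In the remaining cases we do not truncate the mutations.

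**Part (b), $\lambda=\infty$.** Let $x_0$ be a suboptimal local maximum, and normalize $f(x_0)=0$. Choose $r,\delta>0$ so that the closed ball $B$ of radius $2r$ around $x_0$ contains no other critical point, $f\le0$ on $B$, and $f\le-3\delta$ at points of $B$ at distance at least $r$ from $x_0$.

Make a point start at $x_0$ in generation $k_0$. Let $\tau$ be the first later generation in which $\bar y<-2\delta$ or some candidate is outside $B$. It suffices to show that $\mathbb P(\tau<\infty)<1$ for large $k_0$.

Let $\omega_l$ be the largest power of two not exceeding $\min\{N_l,\iota_l^{-2/3}\}$. This sequence is nondecreasing, and
$$\omega_l/\log l\to\infty,\qquad \omega^3\iota^2\le1,\qquad \alpha+\iota^2=o(\omega\iota^2).$$
Write $V=N^{-1}\sum_j(y_j-\bar y)^2$.

*Step 1: selection raises the mean.* We claim that, for $0\le s\le N$,
$$\log\mathbb Ee^{-s(\bar y'-\bar y)}\le-s\big(c_1V-C(\alpha+\iota^2)\big)+Cs^2(V+\iota^2)/N. \tag{3}$$
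Given the evaluations, the variables $y_i'-\bar y$ are i.i.d. and bounded. Their mean is at least $\nu(y)-\bar y-C(\alpha+\iota^2)$, and their second moment is at most $C(V+\iota^2)$. This gives (3) conditionally, with $\nu(y)-\bar y$ in place of $c_1V$. Next,
$$\nu(y)-\nu^0(y)=\operatorname{Cov}_{\nu^0}(e^y,y)/\nu^0(e^y)\ge c_1V .$$
Finally, $\nu^0(y)$ has mean $\bar y$, and changing $\xi_j$ changes it by at most $d_j=C(|y_j-\bar y|+\sqrt V)/N$. The bounded differences inequality (McDiarmid 1989) gives
$$\log\mathbb Ee^{-s(\nu^0(y)-\bar y)}\le\frac{s^2}{8}\sum_jd_j^2\le Cs^2V/N,$$
which proves (3).

*Step 2: mutation restores the spread.* Let $\chi$ and $\chi'$ be the averages of $e^{\mathrm i\omega(f-\bar y)}$ over the current and next generations, using the current $\omega$ and $\bar y$ in both. Suppose that all candidates are in $B$ and $\bar y\le-\delta$. We claim that
$$\mathbb E|\chi'|^2-|\chi|^2\le C_1\omega V-c_2\omega^2\iota^2,\qquad \mathbb E|\chi'-\chi|^2\le C(\omega V+\omega^2\iota^2). \tag{4}$$

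Put $v_j=e^{\mathrm i\omega(y_j-\bar y)}-1$, so that $|v_j|\le\omega|y_j-\bar y|$ and $\chi=1+\bar v$. We have $|\nu_j-\nu_j^0|\le C(|y_j-\bar y|+\sqrt V)/N$. Together with (2) and $\omega\le N$, this gives
$$|\nu(v)-\nu^0(v)|\le C\omega V,\qquad \mathbb E|\nu^0(v)-\bar v|^2\le C\omega V .$$
Both $P=1+\nu(v)$ and $1+\nu^0(v)$ have modulus at most one, and the latter has mean $\chi$. Hence
$$\mathbb E|P|^2\le|\chi|^2+C\omega V,\qquad\mathbb E|P-\chi|^2\le C\omega V .$$

For an offspring of candidate $j$, Taylor expansion shows that $e^{\mathrm i\omega(y'-y_j)}$ has conditional mean $1-w_j+o(\omega^2\iota^2)$, where $w_j=\frac12\omega^2\iota^2\|\nabla f(\zeta_j)\|^2$. A fixed positive fraction of the candidates have $y_j\le-\delta/2$, and $\|\nabla f\|$ is bounded below at such points of $B$. Thus $\nu(w)\ge c\omega^2\iota^2$.

Given the evaluations, the mean of $\chi'$ is therefore
$$\phi=P-\nu(w)-\nu(wv)+o(\omega^2\iota^2).$$
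In particular, $|\phi-P|\le C\omega^2\iota^2$. Since $\nu(|v|)\le C\omega\sqrt V$,
$$|\phi|^2\le|P|^2-c\omega^2\iota^2+C\omega^3\iota^2\sqrt V\le|P|^2-\tfrac c2\omega^2\iota^2+C\omega V .$$
The last step uses $\omega^3\iota^2\sqrt V\le\omega\iota\sqrt{\omega V}$ and Young's inequality. The conditional variance of $\chi'$ is at most $C\omega^2(V+\iota^2)/N\le C\omega V+o(\omega^2\iota^2)$. These bounds prove (4).

*Step 3: the mean does not fall.* Put $\epsilon_0=\min\{1,c_1/(2C_1)\}$ and
$$X=\bar y-\frac{\epsilon_0}{\omega}\big(1+|\chi|^2\big).$$
The modulus $|\chi|$ does not depend on the centering. If $\omega$ changes, it at least doubles, and this cannot decrease $X$. Hence $X'-X\ge\bar y'-\bar y-Q$, where $Q=\epsilon_0(|\chi'|^2-|\chi|^2)/\omega$.

For $s\le\omega/2$ we have $|2sQ|\le1$, so $\log\mathbb Ee^{2sQ}\le2s\mathbb EQ+4s^2\mathbb EQ^2$. Under the hypotheses of Step 2, the Cauchy–Schwarz inequality, (3) and (4) yield
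$$\log\mathbb Ee^{-s(X'-X)}\le s\Big[-\frac{c_1}2V-(\epsilon_0c_2-o(1))\omega\iota^2+Cs\Big(\frac V\omega+\iota^2\Big)\Big].$$
This is nonpositive for $s\le\epsilon_1\omega$, where $\epsilon_1>0$ is a small constant.

Consider a generation $a<\tau$ with $\bar y_a>-\delta$, and take $s=\epsilon_1\omega_a$. By (3), $\mathbb Ee^{-s(\bar y_{a+1}-\bar y_a)}\le2$. From generation $a+1$, the process $e^{-sX}$ is a supermartingale until $\bar y>-\delta$ or $\tau$ is reached. Also $s|X-\bar y|\le1$. The probability that this stretch ends with $\bar y<-2\delta$ is thus at most $Ce^{-s\delta}$. Summing over $a$,
$$\mathbb P(\tau<\infty,\ \bar y_\tau<-2\delta)\le C\sum_{a\ge k_0}e^{-\epsilon_1\delta\omega_a}\to0\qquad(k_0\to\infty).$$

*Step 4: no candidate crosses the valley.* Suppose that $K<\tau$ and that all candidates in generation $K$ are within distance $r_K\ge r$ of $x_0$. For $K\le l\le2K$, define
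$$\psi(z)=(\operatorname{dist}(z,x_0)-r_K)_+,\qquad\mu=\epsilon_2/\iota_K,\qquad Y_l=\frac1{N_l}\sum_je^{\mu\psi(\zeta_j^l)} .$$
Choose $\epsilon_2>0$ so small that $\mathbb Ee^{\mu(\alpha_l+\iota_l\|\eta\|)}\le e^{\delta/2}$.

Before $\tau$, a candidate with $\psi>0$ has $y_j\le\bar y-\delta$. By Jensen's inequality,
$$N\,\mathbb E\nu_j=e^{y_j}/\overline{e^y}+O(N^{-1/2})\le e^{-\delta/2}.$$
The candidates with $\psi=0$ contribute at most a constant, so $\mathbb EY'\le Y+C$. As $Y_K=1$, we get $\mathbb EY_{l\wedge\tau}\le CK$.

Set $r_{2K}=r_K+\mu^{-1}\log(K^3N_{2K})$. A candidate farther than $r_{2K}$ from $x_0$ forces $Y_l\ge K^3$. The probability that this happens for some $l\le2K\wedge\tau$ is at most $C/K$.

Apply this bound for $K=2^ik_0$, starting from $r_{k_0}=r$. The condition $\sum_kk^{-1-b}\log N_k<\infty$ keeps every $r_K$ below $2r$ when $k_0$ is large. So a candidate leaves $B$ at time $\tau$ with probability at most $C/k_0$. Together with Step 3, this proves (b).

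**Part (c).** Fix $\delta>0$. Choose a smooth $\phi$ that is positive exactly on a small ball where $f\ge f^*-\delta$, with nonzero gradient on the boundary of that ball. For $z'=z+\alpha\varrho+\iota\eta$, we have uniformly
$$\mathbb E_\eta\,\phi_+(z')\ge(1-o(1))\phi_+(z). \tag{5}$$
Indeed, if $\phi(z)\ge\iota^{7/6}$, use $\mathbb E_\eta\phi(z')\ge\phi(z)-C\iota^{4/3}$. If $0<\phi(z)<\iota^{7/6}$, then $z$ is near the boundary and $\mathbb E_\eta\phi_+(z')\ge c\iota$.

Let $Y_k$ and $A_k$ be the averages of $\phi_+$ and $e^{f-f^*}$ over generation $k$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the following hold for all large $k$ and for both of these functions $\psi$:

- $\nu(\psi)=\overline{e^y\psi}/\overline{e^y}+O(N_k^{-1/3})$.
- The average of $\psi$ over generation $k+1$ is within $N_{k+1}^{-1/3}$ of its mean given the evaluations.

By Assumption 1(c), that conditional mean is at least $e^{-C/\iota_k}$. Since $\iota_k\log N_k\to\infty$, it follows that $Y_k\ge e^{-C/\iota_k}\ge N_k^{-1/4}$. Using (5) for the first inequality and Cauchy–Schwarz for the second, we obtain
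$$Y_{k+1}\ge(1-o(1))\,e^{-\delta}Y_k/A_k,\qquad A_{k+1}\ge A_k-C\iota_k^{4/3}.$$

While $A_k<e^{-3\delta}$, the bounded quantity $Y_k$ grows by a factor of at least $e^\delta$ per generation. A stretch of such generations starting at $a$ therefore has length at most $C/(\delta\iota_a)$. During the stretch and the step before it, $A$ falls by at most $C\iota_a^{1/3}/\delta=o(1)$. Hence $\liminf A_k\ge e^{-3\delta}$.

As $\delta$ is arbitrary, $A_k\to1$ almost surely. By exchangeability, $\int e^{f-f^*}d\tilde P_k=\mathbb EA_k\to1$, which is global convergence. ∎

### A.5 Proof of Corollary 1

For (a), sufficiency is Theorem 2(a) with $\lambda=\vartheta=0$. If $\lambda>0$, multiply an objective of positive depth by a large constant and apply Theorem 1(b).

For (b), Morse functions are dense, so there is $g\in C^3$ with $\|\nabla g\|\le1$, with $\nabla g\ne0$ on $\Upsilon_f$, and with $F=f+\vartheta g$ Morse. No point of $\Upsilon_f$ is critical for $F$. Take $\varrho=\nabla g(\zeta)$ and apply Theorem 2(a). ∎

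### A.6 Supporting lemmas

**Proof of Lemma 2.** Split the generations into $\lceil\log^3l\rceil$ blocks of length $n=\lceil\log^4l\rceil$. At the start of a block, mark a candidate with the largest value of $f$. Let $X_i$ be the fraction of the population descending from it $i$ generations later.

Along any lineage in the block, $f$ changes by at most $\epsilon=C\iota_l\log^6l$. The total weight $p$ of the marked family is thus at least $e^{-2\epsilon}$ times its $\nu^0$-weight. If $0<X_i<1$, then $p(1-p)\ge c/N$. Conditionally on the current generation, we obtain
$$\mathbb EX_{i+1}\ge X_i-2\epsilon,\qquad \mathbb EX_{i+1}^2\ge X_i^2-4\epsilon+\frac{c}{\log^2l}\mathbf 1\{0<X_i<1\}.$$
The values $0$ and $1$ are absorbing, so summing the second inequality gives $\mathbb P(0<X_n<1)\le C/\log^2l$. The first gives $\mathbb EX_n\ge c/\log l$. Hence $\mathbb P(X_n=1)\ge c/\log l$.

With probability at least $1-e^{-c\log^2l}$, this occurs in some block. Generation $l$ then has a common ancestor within the blocks, and its diameter is at most $C\iota_l\log^9l\le\Delta_l$. ∎

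For a function $u(t,z)$, define
$$\mathcal Hu=\partial_tu+\|\nabla u\|^2+\nabla F\cdot\nabla u .$$

**Lemma 4.** *Fix $\epsilon>0$ and $u\in C^3(\mathbb R\times\mathcal Z)$ with bounded derivatives. Start from a clustered generation $a$ in the window, and let a subscript $l$ denote evaluation at $(t_l-t_a,Z_l)$. For large $k$ and every stopping time $\tau\ge a$ no later than the arrival in $\dagger$,*
$$\mathbb E\exp\Big\{\beta\Big(u_\tau-u_a-\sum_{l=a}^{\tau-1}h_l\big((\mathcal Hu)_l+\epsilon\big)\Big)\Big\}\le2 .$$
*With $-\epsilon$ in place of $+\epsilon$, the expectation is at least $1/2$.*

*Proof.* Let $\Phi=e^{\beta u}$ and $\epsilon'=\epsilon/(4d)$. Define
$$A^\pm=\tfrac12\nabla^2\Phi+\tfrac\beta2\nabla\Phi\,\nabla f^\top\pm\epsilon'\beta^2\Phi I,\qquad \Psi_l^\pm=\Phi_l+\operatorname{tr}(A_l^\pm\Sigma_l).$$
Derivatives of $\Phi$ of order $j\le3$ are $O(\beta^j\Phi)$, and $\beta\Delta\to0$. Thus $\Psi^\pm/\Phi\to1$ uniformly, including at the stopping time.

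Expand $\Phi$ to first order in $t$ and second order in $z$, and freeze $A^\pm$ over one generation. The error is $O(\beta^3\Delta^3\Phi)=o(\beta h\Phi)$. The guidance term in Lemma 1 equals $h(\nabla F-\nabla f)+o(h)$. Therefore the expected increment of $\Psi^\pm$ is
$$\begin{aligned}
&h\,\partial_t\Phi+\nabla\Phi^\top\Sigma\nabla f+h\nabla\Phi\cdot(\nabla F-\nabla f)+\tfrac1\beta\operatorname{tr}(\nabla^2\Phi\,\Sigma)\\
&\qquad+\iota^2\operatorname{tr}A^\pm-\tfrac2\beta\operatorname{tr}(A^\pm\Sigma)+o\big(\beta\Phi(h+\operatorname{tr}\Sigma)\big).
\end{aligned}$$
Substituting $A^\pm$ and $\iota^2=2h/\beta$ reduces this to
$$\beta\Phi\Big\{h\big(\mathcal Hu\pm\epsilon/2+o(1)\big)\mp\big(2\epsilon'+o(1)\big)\operatorname{tr}\Sigma\Big\}.$$
Since $\beta h\to0$, we get, conditionally on generation $l$,
$$\mathbb E\Psi_{l+1}^+\le\Psi_l^+e^{\beta h_l((\mathcal Hu)_l+\epsilon)},\qquad \mathbb E\Psi_{l+1}^-\ge\Psi_l^-e^{\beta h_l((\mathcal Hu)_l-\epsilon)} .$$
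Optional stopping in the finite window completes the proof. ∎

Since $S$ is finite, every trajectory of $\dot z=\nabla F(z)$ converges to a point of $S$. Let $W_x$ be the closure of the set of points whose trajectory converges to $x$. Call distinct $x,y\in S$ *linked* if $x\in W_y$ or $y\in W_x$. Define the action of a path by
$$\mathcal I(\gamma)=\tfrac14\int\|\dot\gamma-\nabla F(\gamma)\|^2dt .$$

**Lemma 5.** *Any distinct $x,y\in S$ are joined by a chain of distinct critical points, with consecutive points linked, on which $F\ge H(x,y)$. If $x,y$ are linked, then for each $\delta>0$ and all large $T$ there is a smooth path from $x$ to $y$ on $[0,T]$ with action at most $(F(x)-F(y))_++\delta$.*

*Proof.* Choose $\ell<H(x,y)$ with no critical value in $[\ell,H(x,y))$, and a path from $x$ to $y$ on which $F\ge\ell$. The finitely many closed sets $W_z$ cover this connected path. Hence some sequence of them leads from $W_x$ to $W_y$, with consecutive sets meeting on the path.

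Suppose that $W_z$ and $W_{z'}$ meet at a point of the path. Both sets are closed and invariant under the flow, so both contain the limit $z''$ of the trajectory from that point. Thus $z''$ is equal or linked to each of $z$ and $z'$, and $\ell\le F(z'')\le\min\{F(z),F(z')\}$. Removing loops gives the chain.

If $x\in W_y$, move from $x$ to a nearby point whose trajectory converges to $y$, follow that trajectory until it is close to $y$, and move to $y$. The action can be made arbitrarily small. Reversing the path adds $F(y)-F(x)$ to the action. Waiting at a critical point costs nothing, and smoothing changes the action arbitrarily little. ∎

Let $q(x,y)$ be the probability that a round starting in state $x$ ends in state $y$. It also depends on the starting generation and population. The next bounds are uniform in both.

**Lemma 6.** *There is $C_0$, depending only on $F$, with the following property. For each $\delta\in(0,1/4)$ there are $T,r,\theta$ such that $F$ varies by at most $\delta$ on each $B_x$, Lemma 3(1) holds, and, with $\Gamma=e^{C_0\delta\beta}$ and $k$ large,*
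$$\mathbb P(\text{a round from }x\text{ visits }\{F\le\ell\})\le\Gamma e^{\beta(\ell-F(x))}, \tag{6}$$
$$q(x,y)\le\Gamma e^{\beta(H(x,y)-F(x))}\qquad(x,y\in S), \tag{7}$$
$$q(x,y)+q(x,\dagger)\ge\Gamma^{-1}e^{-\beta(F(x)-F(y))_+}\qquad(x,y\text{ linked}). \tag{8}$$

*Proof.* We first prove (8). Choose one $T\ge1$ that works in Lemma 5 for all linked pairs, and let $\gamma$ be the path from $x$ to $y$. Let $w$ be a smooth function on $\mathcal Z$ with $w(z)=\|z\|^2$ for $\|z\|\le1/4$ and $w\ge1/16$ elsewhere. For $t\in[0,T]$, set
$$u(t,z)=A(t)-K(t)\,w(z-\gamma(t)),$$
where $1/K$ decreases linearly from $1/K_0$ to $1/K_1$. Thus $0\le\dot K\le K^2/K_0$. Extend $u$ smoothly to all $t$.

Within distance $1/4$ of $\gamma(t)$, we have $p:=\nabla u=-2K(z-\gamma)$. Since $\nabla F$ is Lipschitz,
$$\mathcal Hu\ge\dot A+(1-C/K_0)\|p\|^2-\|\dot\gamma-\nabla F(\gamma)\|\,\|p\|.$$
This is nonnegative if we take $A(0)=0$ and $\dot A=\|\dot\gamma-\nabla F(\gamma)\|^2/(4(1-C/K_0))$.

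Choose the constants in the following order, for all linked pairs at once.

1. Take $K_0$ so large that $A(T)\le\mathcal I(\gamma)+\delta$ and $K_0/16\ge\mathcal I(\gamma)+3$.
2. Take $r<1/4$ so small that $K_0r^2\le\delta$, the balls are disjoint, and $F$ varies by at most $\delta$ on each.
3. Take $K_1\ge K_0$ with $K_1r^2\ge\mathcal I(\gamma)+3$.

Let $\tau$ be the first generation at which clock time $T$ has elapsed, or $Z$ is at distance at least $1/4$ from $\gamma(t_l-t_a)$, or the process is stopped. Since $u_a\ge-\delta$, Lemma 4 with $\epsilon=\delta/(T+1)$ gives $\mathbb Ee^{\beta u_\tau}\ge\frac12e^{-2\delta\beta}$.

Always $u_\tau\le\mathcal I(\gamma)+\delta+o(1)$. Moreover, $u_\tau\le-1$ unless the round ends at $\tau$ in state $y$ or $\dagger$. Hence $q(x,y)+q(x,\dagger)\ge e^{-\beta(\mathcal I(\gamma)+4\delta)}$, which gives (8).

For the upper bounds, take $u=-(1-\delta)F$, so that $\mathcal Hu=-\delta(1-\delta)\|\nabla F\|^2\le0$. Choose $\theta>0$ such that $\mathcal Hu\le-2\theta$ outside the balls and $2\theta(T+1)\le\delta$. After clock time $T$, a round stays outside the balls until it ends. Lemma 4 with $\epsilon=\theta$ thus gives, for any stopping time $\tau$ within a round,
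$$\mathbb E\exp\big\{\beta\big((1-\delta)(F(Z_a)-F(Z_\tau))+\theta(t_\tau-t_a)\big)\big\}\le2e^{\delta\beta}.$$
Taking $\tau$ to be the end of the round gives Lemma 3(1). Stopping also at the first visit to $\{F\le\ell\}$ gives (6). The steps of $Z$ are $o(1)$, so a round from $x$ to $y$ must visit $\{F\le H(x,y)+2\delta\}$. This gives (7), after increasing $C_0$. ∎

**Proof of Lemma 3.** Apply Lemma 6 with a small $\delta$, to be fixed at the end. Part (1) is already proved, and we prove parts (2) and (3) together.

Give each round a cost in $[0,1]$, whose mean is at most $w(x)$ when the round starts in state $x$. For $x\notin G$, let $J(x)$ be the supremum, over starting generations and populations in state $x$, of the expected total cost until arrival in $G\cup\{\dagger\}$. It is finite because the window is finite. Set $J=0$ on $G\cup\{\dagger\}$.

By the Markov property and compactness, for each $x\notin G$ there is a probability vector $q(x,\cdot)$ satisfying (7) and (8) such that
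$$\sum_{y\in S\cup\{\dagger\}}q(x,y)\big(J(x)-J(y)\big)\le w(x). \tag{9}$$
For $x\notin G$ and $s\ge0$, define
$$O(x)=e^{\beta F(x)}\sum_{y\in S\cup\{\dagger\}}q(x,y)\big(J(x)-J(y)\big)_+,\qquad \Omega(s)=\sum_{z:\,J(z)>s}O(z).$$

Let $x,y\in S$ satisfy $J(x)\le s<J(y)$. Follow the chain of Lemma 5 from $y$ toward $x$, up to its first point with $J\le s$. By (8) and $J(\dagger)=0$, each link $(z,z')$ traversed satisfies
$$e^{\beta H(x,y)}\big(J(z)-J(z')\big)\le\Gamma O(z).$$
Summing along the chain gives
$$e^{\beta H(x,y)}\big(J(y)-s\big)\le\Gamma\,\Omega(s). \tag{10}$$

Move the negative terms of (9) to the right, and bound them using (7) and (10). This yields
$$O(x)\le e^{\beta F(x)}w(x)+|S|\,\Gamma^2\,\Omega(J(x)).$$
Induction over the states in decreasing order of $J$ gives
$$\Omega(s)\le|S|\big(1+|S|\Gamma^2\big)^{|S|}\max_{z:\,J(z)>s}e^{\beta F(z)}w(z).$$
Since $\Gamma\to\infty$, inserting this in (10) shows that, for large $k$,
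$$J(y)-s\le\Gamma^{2|S|+2}\,e^{-\beta H(x,y)}\max_{z:\,J(z)>s}e^{\beta F(z)}w(z). \tag{11}$$

For part (2), give every round cost $1$. Let $s<s'$ be consecutive values of $J$. Let $y$ maximize $F$ on $\{J>s\}$, and choose $x\in G$ with $H(x,y)\ge F(y)-D(G)$. Then (11) gives $s'-s\le\Gamma^{2|S|+2}e^{\beta D(G)}$. There are fewer than $|S|$ such gaps, so
$$\max J\le\Gamma^{2|S|+3}e^{\beta D(G)}.$$

For part (3), let the cost be the indicator that the round visits $\{F\le\ell\}$. By (6), we may take $w(z)=\Gamma e^{\beta(\ell-F(z))}$. For $x\in G$, inequality (11) with $s=0$ gives $J(y)\le\Gamma^{2|S|+3}e^{\beta(\ell-H(x,y))}$. By (7), the expected cost of an excursion from $x$ is at most
$$w(x)+\sum_{y\in S}\Gamma e^{\beta(H(x,y)-F(x))}J(y)\le\Gamma^{2|S|+5}e^{\beta(\ell-F(x))}.$$

Finally, choose $\delta<\epsilon$ with $(2|S|+5)C_0\delta\le\epsilon$. ∎
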